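\documentclass[11pt]{article}
\usepackage{amsfonts,amsthm,amssymb,amsmath}
\usepackage{algorithm,algorithmic,enumerate,hyperref}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}[section]
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bs{x}}
\newcommand{\y}{\bs{y}}
\newcommand{\z}{\bs{z}}
\newcommand{\w}{\bs{w}}
\newcommand{\e}{\bs{e}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\MAX}{MAX}
\DeclareMathOperator{\MIN}{MIN}

\begin{document}

\title{Predicting the output of the $\ell_0$ Bregman gradient method\\ is PSPACE-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pan and Yan recover sparse probability measures by applying the entropic Bregman proximal gradient method to an $\ell_0$-regularized problem on the simplex. Their $O(1/k)$ rate holds once the support has stopped changing. We show that recognizing this moment is PSPACE-hard, even for least squares. From a quantified Boolean formula we build a noiseless instance whose unique global minimizer is a Dirac mass. In exact arithmetic, the method reaches this Dirac mass if the formula is true and never removes an entry if it is false. The regularization parameter and the stopping tolerance of these instances are exponentially small. We also prove upper bounds for least squares, under the promise of a factor-two margin around the removal threshold $\delta$. Deciding whether the support will change again is then PSPACE-complete, but it can be done in time polynomial in the input length and $1/\delta$.
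\end{abstract}

\section{Introduction}

This paper concerns the regularized least-squares problem
\begin{equation}\label{opt}
\begin{aligned}
\min_{\x\in\R^n}\quad & F(\x):=f(\x)+\lambda\|\x\|_0,\qquad f(\x):=\tfrac12\|\m A\x-\bs b\|^2,\\
\text{subject to}\quad & \x\in S:=\{\x:\ \1_n^\top\x=1,\ \x\ge0\},
\end{aligned}
\end{equation}
where $\lambda>0$. For this and more general convex losses, Pan and Yan~\cite{PY} proposed a Bregman proximal gradient (BPG) method based on the relative entropy $D$. Each iteration takes an exponentiated gradient step~\cite{KW} of size $\alpha$ and then removes small entries, using the threshold $\delta=1-e^{-\alpha\lambda}$. Removed entries never return, so the support is constant from some iteration $M$ on. By~\cite[Theorem~4]{PY}, the iterates converge to a local minimizer $\x^*$, and
\begin{equation}\label{rate}
F(\x^k)-F(\x^*)\le\frac{D(\x^*,\x^M)}{\alpha(k-M)}\qquad\text{for }k>M.
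\end{equation}
To use this bound, one has to know that the current support is the final one. We ask whether this can be recognized efficiently, and whether the final support can be predicted.

Without the $\ell_0$ term, the method is well understood. Its values converge at the rate $O(1/k)$~\cite{BBT}, and for a consistent system its limit is the relative-entropy projection of the starting point onto the solution set; see~\cite{MP}. Recent work treats the impossibility of acceleration for general entropy-smooth losses~\cite{AO}, convergence of the iterates for nonconvex losses~\cite{CS}, and sensitivity to the starting point~\cite{VSSK}. Our question is of a different kind, because a removal depends on the smallest value that an entry takes along the whole trajectory.

Predicting an algorithm can be harder than solving the problem it addresses. This is known for the Lemke--Howson algorithm~\cite{GPS} and for the simplex method~\cite{FS}, where prediction is PSPACE-complete. Two results on first-order methods are closest to ours. Chatziafratis, Roughgarden and Wang~\cite{CRW} encode polynomial-space computations in online gradient descent. They use a sequence of different losses, and they note that such a result appears impossible for ordinary least squares. Andrade, Frongillo and Piliouras~\cite{AFP} prove that replicator dynamics, the continuous-time form of the exponentiated gradient step, is Turing complete, and that the discrete update simulates time-bounded machines. They allow arbitrary payoff matrices. In~\eqref{opt}, there is one fixed loss, and its matrix $\m A^\top\m A$ is symmetric and positive semidefinite.

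This paper shows that a single convex quadratic is enough. Theorem~\ref{thm:main} turns a quantified Boolean formula into an instance with $\bs b=\m A\e_1$. The algorithm of~\cite{PY}, including its initialization phase, recovers $\e_1$ exactly if the formula is true and keeps all $n$ entries if it is false. Thus it is PSPACE-hard to distinguish the sparsest possible output from the densest. Hardness persists when the algorithm starts from the exact maximum-entropy minimizer of $f$ (Corollary~\ref{cor:exact}). These are worst-case results in exact arithmetic. The instances are very ill-conditioned, and $\lambda$ and the stopping tolerance are exponentially small, although all data have polynomial bit length. In the other direction, Theorem~\ref{thm:complete} considers whether the support will change again, given a factor-two margin around $\delta$. This problem is PSPACE-complete, and it is solvable in time polynomial in the input length and $1/\delta$. Its hardness therefore requires a superpolynomially small threshold, unless $\mathrm P=\mathrm{PSPACE}$.

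The main difficulty is that the algorithm has almost no switches. It makes at most $n-1$ removals, and between them it iterates an analytic map that is nonexpansive in dual variables. Our whole computation takes place before the first removal. We place groups of entries on widely separated scales, so that large entries drive small ones and are hardly affected in return. This gives a circuit without feedback, which can still count to $2^N$ and store bits. One removal then converts its exponentially small answer into a change of order one in the output.

\textbf{Notation.} Vectors and matrices are bold, $\bs a_i$ is the $i$th column of $\m A$, and $\e_i$ is the $i$th unit vector. The norm $\|\cdot\|$ is Euclidean, logarithms are natural, and $D(\x,\y)=\sum_i x_i\log(x_i/y_i)$ on $S$. Rational data are encoded in binary. The symbol $\poly$ stands for a fixed polynomial in the input length, which may differ between occurrences.

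\section{The Proposed Construction}

Subsection~\ref{sec:alg} recalls the algorithm. Subsection~\ref{sec:net} introduces a class of networks, and Subsection~\ref{sec:qbf} uses one of them to evaluate a formula. We realize this network by BPG steps in Subsection~\ref{sec:ls} and prove the hardness results in Subsection~\ref{sec:hard}.

\subsection{Introduction to the $\ell_0$ Bregman proximal gradient method}\label{sec:alg}

As in~\cite{PY}, let $L=\max_{i,j}|(\m A^\top\m A)_{ij}|=\max_i\|\bs a_i\|^2$. By Pinsker's inequality, $f$ is $L$-smooth relative to the negative entropy on $S$. The BPG step is
\[
T_\alpha(\x)_i=\frac{x_ie^{-\alpha\nabla_if(\x)}}{\sum_jx_je^{-\alpha\nabla_jf(\x)}}.
\]
Algorithm~\ref{alg} restates~\cite[Algorithms~2 and~3]{PY}, with the removal criterion that follows from~\cite[Theorem~2]{PY}. The \emph{sequence generated} by the algorithm is the infinite sequence obtained by ignoring the last stopping test.

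\begin{algorithm}[ht]
\caption{The algorithm of Pan and Yan}\label{alg}
\begin{algorithmic}
\REQUIRE $\lambda,\varepsilon_1,\varepsilon_2>0$ and $0<\alpha<1/L$. Put $\delta=1-e^{-\alpha\lambda}$ and $k=0$.
\STATE \textbf{(Initialization)} Run ABPG-g~\cite{HRX} from $\1_n/n$ until two successive values of $f$ differ by less than $\varepsilon_1$. Call the result $\x^0$.
\REPEAT
\STATE Compute $\y^{k+1}=T_\alpha(\x^k)$ and order its entries as $y_{(1)}\ge\dots\ge y_{(n)}$.
\STATE Keep $y_{(m)}$ if $y_{(m)}\ge\delta\sum_{i\le m}y_{(i)}$, set the other entries to zero, and normalize to get $\x^{k+1}$.
\STATE $k\leftarrow k+1$
\UNTIL{$F(\x^{k-1})-F(\x^k)<\varepsilon_2$}
\end{algorithmic}
\end{algorithm}

We need only one fact about the accelerated method ABPG-g. With the parameters used in~\cite{PY}, its first iteration returns $T_{\alpha_0}(\1_n/n)$ for some $0<\alpha_0\le1.2/L$. The ratio $y_{(m)}/\sum_{i\le m}y_{(i)}$ is nonincreasing in $m$, so the removal rule has the following properties.
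\begin{enumerate}[(R1)]
\item Every entry of $\y^{k+1}$ that is at least $\delta$ is kept, and every positive entry of $\x^{k+1}$ is at least $\delta$.
\item If $\y^{k+1}$ has a positive entry below $\delta$, then a smallest positive entry is removed.
\item If the largest entry of $\y^{k+1}$ exceeds $1-\delta$, then no other entry is kept.
\end{enumerate}
We also use two known inequalities. If $\alpha\le1/L$, $\y=T_\alpha(\x)$, and the support of $\z\in S$ lies in that of $\x$, then~\cite{BBT}
\begin{equation}\label{three}
\alpha\big(f(\y)-f(\z)\big)\le D(\z,\x)-D(\z,\y).
\end{equation}
In particular, $f(\y)\le f(\x)$. Moreover, $\x^{k+1}$ minimizes $\langle\nabla f(\x^k),\x\rangle+D(\x,\x^k)/\alpha+\lambda\|\x\|_0$ over $S$~\cite[Theorem~1]{PY}, so relative smoothness gives
\begin{equation}\label{descent}
F(\x^k)-F(\x^{k+1})\ge(1/\alpha-L)\,D(\x^{k+1},\x^k).
\end{equation}

\subsection{Networks of soft bounds}\label{sec:net}

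Fix an integer $B\ge40$ and put
\[
\eta=\frac1{1000B},\qquad K=\frac{B^2}{\eta},\qquad V_r=(80B^2)^r.
\]
Since $2^B\ge160B^2$ and $2^B\ge8/\eta$, we have
\begin{equation}\label{Keta}
2^{K\eta}=2^{B^2}\ge 8V_B/\eta.
\end{equation}

\begin{definition}
A \emph{network of size $B$} has real variables $w_1,\dots,w_R$, called units. Unit $r$ has a drift $d_r$, one or more lower bounds $\ell$, and at most one upper bound $u$. Its bounds are rational affine functions of $w_1,\dots,w_{r-1}$, and its \emph{violations} are the functions $v=\ell-w_r$ and $v=w_r-u$. There are at most $B$ bounds in total. The absolute values of the coefficients of each bound, including the constant term, sum to at most $B$. Every violation satisfies $v(\bs0)\le0$. Unit $1$ is the clock, and each other unit is a gate or a latch.
\begin{itemize}
\item The \emph{clock} has the single bound $\ell=-5$, and $d_1=1$.
\item A \emph{gate} has no upper bound, one of its lower bounds vanishes at $\bs0$, and $d_r=V_r/10$.
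\item A \emph{latch} has one lower bound $\ell$, and $d_r=\eta$. If it has an upper bound $u$, then $\ell=-w_q$ for a gate $q$ that has $\eta-u$ among its lower bounds.
\end{itemize}
A \emph{run} is a finite or infinite sequence $\w^0,\w^1,\dots$ such that $\|\w^0\|_\infty\le1/(2BK)$ and
\begin{equation}\label{run}
w_r^{k+1}=w_r^k+h_k\Big(\sum_\ell\theta\,2^{K(\ell(\w^k)-w_r^k)}-\theta\,2^{K(w_r^k-u(\w^k))}-\theta\,d_r\Big),\qquad 0<h_k\le\frac1{4KB^2V_R}.
\end{equation}
The middle term is absent if there is no upper bound. Each occurrence of $\theta$ is an arbitrary number in $[1/2,2]$, which may depend on $r$, $k$ and the term.
\end{definition}

A gate follows the maximum of its lower bounds. A latch stays almost still unless a bound pushes it, so it is a leaky version of the play operator of hysteresis theory~\cite{KP}. The next lemma makes this precise.

\begin{lemma}\label{lem:track}
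\textbf{(Tracking property)} The following statements hold along every run.
\begin{enumerate}[i)]
\item Every violation of unit $r$ satisfies $2^{Kv}\le V_r$, and hence $v\le\eta$.
\item A linear function of $\w$ whose coefficients have absolute sum at most $B$ changes by at most $\eta$ in one step.
\item A gate satisfies $|w_r-\max_\ell\ell(\w)|\le\eta$.
\item A latch satisfies $w_r^{k+1}\le w_r^k$ if $w_r^k\ge\ell(\w^k)+\eta$. It satisfies $w_r^{k+1}\ge w_r^k-3\eta h_k$ if it has no upper bound or if $w_r^k\le u(\w^k)-\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every drift satisfies $d_r\le V_r/10$. Hence, if i) holds for unit $r$ at time $k$, then
\begin{equation}\label{speed}
|w_r^{k+1}-w_r^k|\le2BV_rh_k.
\end{equation}
We prove i) by induction on $r$. By~\eqref{speed} for the earlier units, each bound of unit $r$ moves by at most $2B^2V_{r-1}h_k=V_rh_k/40$ in step $k$. If unit $r$ has an upper bound, then i) for the gate $q$ gives $\eta-u-w_q\le\eta$, that is, $\ell\le u$ at all times.

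Now we use induction on $k$. Initially $v\le(B+1)/(2BK)\le1/K$, so $2^{Kv}\le2$. Suppose that i) holds at time $k$. By~\eqref{speed}, each violation $v$ of unit $r$ changes by at most $1/K$, which settles the case $2^{Kv}\le V_r/2$. If $2^{Kv}>V_r/2$, then the bound on the opposite side, if there is one, has a negative violation. Thus $w_r$ moves in the direction that reduces $v$ by at least
\[
h_k\big(V_r/4-2-V_r/5\big)\ge V_rh_k/40,
\]
and $v$ does not increase. Together with~\eqref{Keta}, this proves i). Statement ii) follows from~\eqref{speed}.

For a gate, the difference $w_r-\max_\ell\ell$ is at least $-\eta$ by i). It is initially at most $1/K\le\eta$, and it changes by at most $1/K$ per step. When it is nonnegative, $w_r$ decreases by at least $h_k(V_r/20-2B)\ge V_rh_k/40$, so the difference does not increase. This proves iii). Finally, iv) follows from~\eqref{run}, since $2\cdot2^{-K\eta}\le\eta/4$.
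\end{proof}

\subsection{Applying a network to a quantified formula}\label{sec:qbf}

Let $\Psi=Q_1\beta_1\cdots Q_N\beta_N\ \varphi(\beta_1,\dots,\beta_N)$, where $Q_j\in\{\exists,\forall\}$ and $\varphi$ is a nonempty conjunction of nonempty clauses. Deciding whether $\Psi$ is true is PSPACE-complete~\cite{SM}. Let $\Psi_j(\beta_1,\dots,\beta_{j-1})$ be the formula obtained by deleting the first $j-1$ quantifiers.

We write $\MAX(\ell_1,\dots,\ell_m)$ for the variable of a new gate with these lower bounds, and we put $\MIN(\ell_1,\dots,\ell_m)=-\MAX(-\ell_1,\dots,-\ell_m)$. After the clock, the units are created in the following order.
\begin{itemize}
\item \textbf{Counter.} Put $s_1=-w_1$. For $j=1,\dots,N$, let $p_{j,i}=\MAX(0,s_j-i)$ for $i=1,\dots,4$, and
\[
t_{j,0}=5(p_{j,1}-2p_{j,2}+p_{j,3}),\qquad t_{j,1}=5(p_{j,3}-p_{j,4}),\qquad s_{j+1}=t_{j,0}+t_{j,1}.
\]
\item \textbf{Clauses.} For each clause, take the $\MAX$ of its literals, with $t_{j,1}$ in place of $\beta_j$ and $t_{j,0}$ in place of $\neg\beta_j$. Let $o_{N+1}$ be the $\MIN$ of these gates.
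\item \textbf{Quantifiers.} For $j=N,\dots,1$, put $o_j=o_{j+1}$ if $Q_j=\exists$. If $Q_j=\forall$, put $g_j=\MIN(t_{j,0},o_{j+1},s_j)$, let $m_j$ be a latch with lower bound $g_j$ and upper bound $s_j+\eta$, and put $o_j=\MIN(t_{j,1},o_{j+1},m_j)$.
\item \textbf{Trigger.} The last unit $w_R$ is a latch with lower bound $-o_1$ and no upper bound. Its violation is $v_*=-o_1-w_R$.
\end{itemize}
All named quantities are linear in $\w$, and the coefficients of each bound have absolute sum at most $34$. We obtain a network of size $B$ by taking $B$ to be the larger of $40$ and the number of bounds. Then $B\ge N+1$, and $B$ is linear in the length of $\Psi$.

The counter uses the familiar fact that composing zigzag maps produces exponentially many oscillations; see~\cite{Tel}. It also amplifies errors, so it need not visit the assignments in a fixed order. The proof below allows for this.

\begin{lemma}\label{lem:qbf}
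Every run of this network satisfies $\|\w^k\|_\infty\le6$ for all $k$. In addition:
\begin{enumerate}[i)]
\item If $\Psi$ is false, then $v_*(\w^k)\ge-1/4$ for all $k$.
\item If the run is infinite and $\sum_kh_k=\infty$, there is a first time $k_*$ with $s_1\ge4$. For $k<k_*$ we have $s_1^{k+1}-s_1^k\ge h_k/3$, and $\sum_{k<k_*}h_k\le13$. If moreover $\Psi$ is true, then $v_*(\w^k)\le-3/4$ for some $k\le k_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:track} throughout.

\emph{The clock and the counter.} While $s_1\le4$, it increases by at least $h_k(1/2-2\cdot2^{-K})\ge h_k/3$ per step. Hence $-\eta\le s_1\le5+\eta$ at all times. In case ii), the time $k_*$ exists and $\sum_{k<k_*}h_k\le3(4+2\eta)\le13$. The gates of the counter give
\begin{equation}\label{tent}
\big|t_{j,0}-5\max\{0,1-|s_j-2|\}\big|\le20\eta,\qquad
\big|t_{j,1}-5\min\{1,\max\{0,s_j-3\}\}\big|\le10\eta.
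\end{equation}
Define the \emph{current bits} by $\beta_j=1$ if $s_j\ge3$ and $\beta_j=0$ otherwise. Then~\eqref{tent} has three consequences.
\begin{enumerate}[(a)]
\item We always have $t_{j,1-\beta_j}\le20\eta$.
\item If $s_j\le1$, then $s_{j+1}\le30\eta$.
\item If $\beta_j$ changes between times $k-1$ and $k$, then $|s_j^k-3|\le\eta$, so $s_i^k\le35\eta$ for all $i>j$.
\end{enumerate}

\emph{False subformulas.} Put $\nu_j=50(N+2-j)\eta\le1/20$. We claim that $o_j\ge-\nu_j$ at all times, and that $o_j\le\nu_j$ whenever $\Psi_j$ is false at the current bits. For $j=N+1$, both bounds hold with $22\eta$ by~\eqref{tent} and (a). We proceed by downward induction. The case $Q_j=\exists$ is immediate, so let $Q_j=\forall$.

We have $g_j\ge-\nu_{j+1}-\eta$, hence $m_j\ge-\nu_{j+1}-2\eta$ and $o_j\ge-\nu_{j+1}-3\eta\ge-\nu_j$. Suppose that $\Psi_j$ is false at time $k$. There are two cases.

If $\Psi_{j+1}(\beta_1,\dots,\beta_{j-1},1)$ is false, then $t_{j,1}\le20\eta$ or $o_{j+1}\le\nu_{j+1}$, according to the value of $\beta_j$. Thus $o_j\le\nu_{j+1}+\eta$.

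Otherwise $\Psi_{j+1}(\beta_1,\dots,\beta_{j-1},0)$ is false. Let $[k',k]$ be the longest interval ending at $k$ on which $\beta_1,\dots,\beta_{j-1}$ are constant. The same argument gives $g_j\le\nu_{j+1}+\eta$ on this interval. At time $k'$ we have $m_j\le37\eta$, either because $k'=0$ or by (c) and $m_j\le s_j+2\eta$. The latch can increase only when $m_j<g_j+\eta$, and then by at most $\eta$. Hence $m_j^k\le\nu_{j+1}+3\eta$ and $o_j^k\le\nu_{j+1}+4\eta$. This proves the claim.

The lower bound of the trigger is at most $\nu_1$ at all times, so $w_R\le\nu_1+2\eta$. If $\Psi$ is false, then $v_*\ge-2\nu_1-2\eta\ge-1/4$, which is i). For every $\Psi$, the estimates above place all of $s_j,p_{j,i},t_{j,\beta},g_j,m_j,o_j$ and the clause gates in $[-1/20,\,5+32\eta]$. Since $w_R\ge-o_1-\eta$, we get $\|\w^k\|_\infty\le6$.

\emph{Sweeps.} From now on we are in case ii). Call $[k^-,k^+]\subseteq[0,k_*]$ a \emph{$j$-sweep} if $s_j\ge1$ throughout, $s_j\le1+\eta$ at time $k^-$, and $s_j\ge4$ at time $k^+$. Any interval in $[0,k_*]$ that starts with $s_j<1$ and ends with $s_j\ge4$ contains a $j$-sweep with the same endpoint: start just after the last time at which $s_j<1$. In particular, a $1$-sweep exists. During a $j$-sweep, the bits $\beta_1,\dots,\beta_{j-1}$ are constant by (c), and $s_i\ge1$ for all $i\le j$ by (b). Then (a) gives
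\begin{equation}\label{literal}
t_{i,\beta_i}=s_{i+1}-t_{i,1-\beta_i}\ge1-20\eta\qquad\text{for }i<j.
\end{equation}
Let $j\le N$, and let $k_2<k_3$ be the first times in a $j$-sweep at which $s_j\ge2$ and $s_j\ge3$. By~\eqref{tent}, $s_{j+1}\le35\eta$ at times $k^-$ and $k_3$, while $s_{j+1}\ge4$ at times $k_2$ and $k^+$. Therefore every $j$-sweep contains a $(j+1)$-sweep with $\beta_j=0$, followed by a $(j+1)$-sweep with $\beta_j=1$.

\emph{True subformulas.} We claim that if $\Psi_j$ is true at the bits of a $j$-sweep, then $o_j\ge1-\nu_j$ at some time in that sweep. For $j=N+1$, this follows from~\eqref{literal}. For $Q_j=\exists$, apply the induction hypothesis to one of the two $(j+1)$-sweeps.

Let $Q_j=\forall$. At some time in the first $(j+1)$-sweep we have $g_j\ge1-\nu_{j+1}-\eta$, and so $m_j\ge1-\nu_{j+1}-2\eta$. The upper bound of $m_j$ is at least $1+\eta$ until time $k^+$. Thus a step that starts with $m_j\le1$ loses at most $3\eta h_k$, and a step that starts with $m_j>1$ ends above $1-\eta$. Since $\sum_{k<k_*}h_k\le13$, we keep $m_j\ge1-\nu_{j+1}-41\eta$ until time $k^+$. At some time in the second $(j+1)$-sweep we then have $o_j\ge1-\nu_{j+1}-42\eta\ge1-\nu_j$. This proves the claim.

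Finally, the trigger satisfies $w_R\ge-40\eta$ on $[0,k_*]$. If $\Psi$ is true, then $v_*\le-1+\nu_1+40\eta\le-3/4$ at some time in the $1$-sweep.
\end{proof}

\subsection{Least-squares realization of the network}\label{sec:ls}

The BPG iteration starts from equal entries, so it must create the separated scales itself. For this we add one variable $\sigma$, which will move quickly from $0$ to about $1$ and stay there. Put
\[
H=8BK,\qquad\tau=2^{-H/2}.
\]
Each of $B$, $K$, $2BH$, $1/\eta$, $V_R$, the dimension $n$, and the numerical constants below is at most $2^K$, whereas $1/\tau\ge2^{160K}$. We will repeatedly bound a product of a few of these numbers by $1/\tau$.

The entries of $\x$ are indexed by $1,2,3,4$ and by the violations $v$, so $n\le B+4$. Define a matrix $\m C=(c_{ri})$, with rows $r=0,\dots,R$, through the linear forms $c_i(\sigma,\w)=c_{0i}\sigma+\sum_{r\ge1}c_{ri}w_r$ given by
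\begin{equation}\label{columns}
\begin{aligned}
&c_1=0,\qquad c_2=\frac\sigma2+\chi(\w),\qquad c_3=c_4=-\frac\sigma2,\qquad\text{where }\chi(\w)=K\sum_{r=1}^R2^{-rH}d_rw_r,\\
&c_v=K\big(v(\w)-v(\bs0)\big)+\big(Kv(\bs0)-rH\big)\sigma\qquad\text{for a violation $v$ of unit $r$.}
\end{aligned}
\end{equation}
All entries of $\m C$ are at most $2BH$ in absolute value, and $c_{0v}\le-H$. Given a rational $\varepsilon_1\in(0,1]$, let
\[
\gamma=2^{-(R+2)H}\varepsilon_1,\qquad\kappa_0=\gamma^22^{(R+2)H},\qquad\kappa_r=\gamma^22^{rH}\quad(1\le r\le R).
\]
The rows of $\m A$ are the rows of $\m C$, multiplied by the rational numbers $\sqrt{\kappa_r}$, and one more row $(\e_3-\e_4)^\top$. We take
\begin{equation}\label{instance}
\bs b=\m A\e_1=\bs0,\qquad\lambda=2^{-RH-K/2},\qquad\alpha=1/2.
\end{equation}
These data are computable in polynomial time, and $\lambda/4\le\delta\le\lambda/2$. Since $\kappa_r\le\kappa_0\le\varepsilon_1\tau^2$, each column satisfies $\sum_r\kappa_rc_{ri}^2\le\varepsilon_1\tau$. Therefore
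\begin{equation}\label{small}
1\le L\le1+\tau,\qquad\text{and}\qquad f(\x)\le\varepsilon_1\tau/2\quad\text{for all }\x\in S\text{ with }x_3=x_4.
\end{equation}

\begin{lemma}\label{lem:real}
Let $\z^0=\1_n/n$ and $\z^{k+1}=T_{\alpha_k}(\z^k)$, where $0<\alpha_0\le2$ and $\alpha_k=1/2$ for $k\ge1$.
\begin{enumerate}[i)]
\item For all $k$, we have $z_3^k=z_4^k$, $1/(2n)\le z_1^k\le1/2$, and $z_i^k\ge\lambda$ for $i\ne v_*$.
\item We have $z_{v_*}^k\ge\lambda$ for $k\le1$. If $\Psi$ is false, this holds for all $k$.
\item If $\Psi$ is true, there is $\hat k\le2^{\poly}$ such that $z_{v_*}^{\hat k}\le\lambda/8$ and $f(\z^k)\ge2^{-\poly}$ for $1\le k<\hat k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Columns $3$ and $4$ of $\m C$ agree, and the last row of $\m A$ has zero residual when $z_3=z_4$. By induction, $z_3^k=z_4^k$ and
\[
z_i^k=E_i/Z,\qquad E_i=2^{c_i(\sigma^k,\w^k)},\qquad Z=\sum_iE_i,
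\]
where $(\sigma^0,\w^0)=\bs0$ and
\begin{equation}\label{dualstep}
\sigma^{k+1}=\sigma^k-\mu_k\kappa_0P_0,\qquad w_r^{k+1}=w_r^k-\mu_k\kappa_rP_r,\qquad P_r=\sum_ic_{ri}E_i,\qquad\mu_k=\frac{\alpha_k}{Z\log2}.
\end{equation}
Put $\zeta=1/(2BH)$. We show by induction that the iteration has two phases.
\begin{itemize}
\item \emph{Start phase} ($k<k_0$): $0\le\sigma^k<1-\zeta$ and $\|\w^k\|_\infty\le\tau\sigma^k$.
\item \emph{Main phase} ($k\ge k_0$): $|\sigma^k-1|\le\zeta$, and $\w^{k_0},\dots,\w^k$ is a run.
\end{itemize}

\emph{Estimates in both phases.} We have $\|\w\|_\infty\le6$, using Lemma~\ref{lem:qbf} in the main phase. Thus $|\chi|\le6KBV_R\tau^2\le\tau\le\zeta/4$, and $E_2,E_3,E_4\in[1/2,2]$. In the start phase, $c_v\le K(B+1)\tau\le1$. In the main phase, a violation of unit $r$ has $c_v=Kv(\w)-rH+c_{0v}(\sigma-1)$, so Lemma~\ref{lem:track} gives
\begin{equation}\label{scale}
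E_v=\theta\,2^{-rH}2^{Kv(\w)}\le2V_R2^{-rH}\qquad\text{with }\theta\in[1/2,2].
\end{equation}
In both phases, therefore, $E_i\le2$, $2\le Z\le2n$ and $|P_r|\le1/\tau$. It follows that $\mu_k\le3$, that $\mu_k\ge1/(4n)$ for $k\ge1$, and that $|\sigma^{k+1}-\sigma^k|\le3\tau\le\zeta/2$. Also,
\begin{equation}\label{P0}
P_0=\tfrac12\,2^{-\sigma/2}\big(2^{\sigma+\chi}-2\big)-\sum_v|c_{0v}|E_v.
\end{equation}
The first term is at most $-\zeta/16$ if $\sigma\le1-\zeta/2$, and at least $\zeta/16$ if $\sigma\ge1+\zeta/2$. Note that $\zeta/16\ge\tau$.

\emph{The start phase.} By~\eqref{P0}, $\sigma$ increases by at least $\mu_k\kappa_0\tau$ in each step. Since $\kappa_r\le\kappa_0\tau^4$ for $r\ge1$, each $w_r$ changes by at most $\mu_k\kappa_0\tau^3$. So $\|\w\|_\infty\le\tau\sigma$ is preserved, and $\sigma$ enters $[1-\zeta,1]$ at a time $k_0$ with $2\le k_0\le2^{\poly}$. At that time $\|\w\|_\infty\le\tau\le1/(2BK)$, as required for the first term of a run.

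\emph{The main phase.} By~\eqref{scale}, the sum in~\eqref{P0} is at most $\tau$. Hence $\sigma$ does not move away from $1$ when $|\sigma-1|\ge\zeta/2$, and $|\sigma-1|\le\zeta$ is preserved. Put $h_k=\mu_k\gamma^2K$, so that $h_k\le\tau\le1/(4KB^2V_R)$. By~\eqref{columns} and~\eqref{dualstep},
\[
w_r^{k+1}=w_r^k+h_k\Big(-d_rE_2-2^{rH}\sum_v\frac{\partial v}{\partial w_r}E_v\Big).
\]
The violations of earlier units do not depend on $w_r$. By~\eqref{scale}, those of unit $r$ give the exponential terms in~\eqref{run}. Those of later units contribute at most $2B^2V_R2^{-H}\le\tau\eta\le\tau d_r$ in absolute value. Since $E_2\in[1.4,1.5]$, this contribution and $-d_rE_2$ together have the form $-\theta d_r$. Thus the run continues, and the induction is complete.

\emph{The entries.} In the main phase $|v|\le7B$, and in the start phase $c_v\ge c_{0v}-1$. So a violation of a unit $r<R$ always has $c_v\ge-rH-7BK-1\ge-RH$. Together with $E_1=1$ and $2\le Z\le2n$, this proves i).

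Since $v_*(\bs0)=0$, we have $c_{v_*}\ge-RH-1$ in the start phase. If $\Psi$ is false, Lemma~\ref{lem:qbf} gives $c_{v_*}\ge-RH-K/4-1$ in the main phase. In either case $z_{v_*}\ge\lambda2^{K/4}/(4n)\ge\lambda$, which proves ii).

Let $\Psi$ be true. The steps of the run satisfy $h_k\ge\gamma^2K/(4n)$, so the time $k_*$ in Lemma~\ref{lem:qbf} is at most $2^{\poly}$. At some time $\hat k\le k_0+k_*$ in the main phase we have $v_*\le-3/4$, and then $z_{v_*}\le\lambda2^{-K/4}\le\lambda/8$. In step $k=k_0+k_*-1$ the clock moves by at least $h_k/3$, so $|P_1|\ge K2^{-H}/3$ and $f(\z^k)\ge\frac12\kappa_1(P_1/Z)^2\ge2^{-\poly}$. The values $f(\z^k)$ are nonincreasing for $k\ge1$, and iii) follows.
\end{proof}

\begin{remark}
The construction also gives an unconditional lower bound on the complexity of BPG trajectories, in the spirit of the exponential Lasso paths of~\cite{MY}. Take the false formula with $N$ existential quantifiers and $\varphi=\beta_1\wedge\neg\beta_1$, so that $n=8N+10$. There are $2^{N-1}$ disjoint $N$-sweeps. In each of them, $p_{N,1}$ rises from at most $2\eta$ to at least $3-\eta$. By~\eqref{scale}, the entry indexed by the violation $-p_{N,1}$ oscillates $2^{\Omega(n)}$ times between two levels whose ratio exceeds $2^K$. By comparison, unconstrained Euclidean gradient descent on least squares, with a constant step below $1/\|\m A\|^2$, changes direction at most $n-1$ times in each entry, since its increments are sums of $n$ real exponentials.
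\end{remark}

\subsection{Hardness analysis of Algorithm~\ref{alg}}\label{sec:hard}

\begin{theorem}\label{thm:main}
Given a quantified Boolean formula $\Psi$ and a rational $\varepsilon_1\in(0,1]$, one can compute in polynomial time a rational matrix $\m A$, rational numbers $\lambda,\bar\varepsilon>0$, and an integer $\bar k$ with the following properties. For $\bs b=\m A\e_1$, the unique global minimizer of~\eqref{opt} is $\e_1$, and $1\le L\le3/2$. The sequence generated by Algorithm~\ref{alg} with $\alpha=1/2$ satisfies:
\begin{enumerate}[i)]
\item If $\Psi$ is false, then every iterate and the limit have $\|\x\|_0=n$, $\|\x-\e_1\|_1\ge1$ and $F(\x)\ge nF(\e_1)$.
\item If $\Psi$ is true, then $\x^k=\e_1$ for all $k\ge\bar k$. With any stopping tolerance $0<\varepsilon_2\le\bar\varepsilon$, the algorithm returns $\e_1$.
\end{enumerate}
In particular, it is PSPACE-hard to decide whether the limit, or the returned vector, has one nonzero entry or $n$ of them.
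\end{theorem}

\begin{proof}
We use the instance~\eqref{instance}. We have $F(\e_1)=\lambda$. Every other vertex of $S$ has $f>0$, and every remaining point has $F\ge2\lambda$. So $\e_1$ is the unique global minimizer.

By~\eqref{small} and Lemma~\ref{lem:real}, the first two values of $f$ in the initialization lie in $[0,\varepsilon_1)$. Hence the initialization returns $\x^0=\z^1$, and $\x^k=\z^{k+1}$ until the first removal. If $\Psi$ is false, all entries stay at least $\lambda\ge2\delta$, and the first entry stays at most $1/2$. By (R1), nothing is removed. This proves i).

Let $\Psi$ be true. By Lemma~\ref{lem:real}, (R1) and (R2), a first removal occurs within $\hat k-1$ iterations, and it removes the entry $v_*$. Inequality~\eqref{three} with $\z=\e_1$ reads
\begin{equation}\label{first}
\tfrac12f(\y^{k+1})\le\log\big(y_1^{k+1}/x_1^k\big).
\end{equation}
Since $x_1^0\ge1/(2n)\ge\delta$, induction shows that the first entry is never removed and never decreases. Using $x_1^{k+1}\ge y_1^{k+1}$ and summing, we get
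\begin{equation}\label{sum}
\sum_{k\ge0}f(\y^{k+1})\le2\log(2n).
\end{equation}

Now take any $\y\in S$ with $y_{v_*}=0$. Row $R$ of $\m C$ is nonzero only in columns $2$ and $v_*$, so $(\m C\y)_R=c_{R2}y_2$. In row $0$, all entries outside columns $1$ and $2$ are at most $-1/2$, so $(\m C\y)_0\le y_2-(1-y_1)/2$. Therefore
\begin{equation}\label{face}
1-y_1\le\frac{2|(\m C\y)_R|}{c_{R2}}+2|(\m C\y)_0|\le2^{\poly}\sqrt{f(\y)}.
\end{equation}
By~\eqref{sum} and~\eqref{face}, we have $y_1^{k+1}>1-\delta$ within $2^{\poly}$ iterations after the first removal. Then $\x^{k+1}=\e_1$ by (R3), and the sequence stays there. This defines $\bar k$.

It remains to check the stopping test. By~\eqref{descent} and Pinsker's inequality, each iteration decreases $F$ by at least $\frac14\|\x^{k+1}-\x^k\|_1^2$. Consider an iteration with $\x^{k+1}\ne\e_1$. If it removes an entry, then $\|\x^{k+1}-\x^k\|_1\ge\delta$, because all positive entries of $\x^k$ are at least $\delta$. Otherwise $\x^{k+1}=\y^{k+1}$ and $f(\y^{k+1})\ge2^{-\poly}$. This follows from Lemma~\ref{lem:real} before the first removal, and from (R3) and~\eqref{face} after it. Then~\eqref{first} gives $x_1^{k+1}-x_1^k\ge f(\y^{k+1})/(4n)\ge2^{-\poly}$. In both cases $F$ decreases by at least some $\bar\varepsilon=2^{-\poly}$, so the algorithm does not stop before it reaches $\e_1$.
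\end{proof}

Pan and Yan recommend an accurate initialization. Theorem~\ref{thm:main} allows any prescribed tolerance $\varepsilon_1$, but its instance depends on that tolerance. We now consider the exact maximum-entropy minimizer of $f$, which is the limit of BPG from the barycenter when the system is consistent~\cite{MP}.

\begin{corollary}\label{cor:exact}
Let Algorithm~\ref{alg} start from the minimizer of $f$ over the simplex that has the largest entropy. For rational instances with $L\le3/2$ and $\alpha=1/2$, it is PSPACE-hard to decide whether the limit has exactly one nonzero entry or exactly one zero entry.
\end{corollary}

\begin{proof}
The value $\lambda$ in~\eqref{instance} does not depend on $\varepsilon_1$. Put $\xi=\lambda/8<\delta$, construct $\m A$ with $\varepsilon_1=\xi^2$, and add one column and one row:
\[
\hat{\m A}=\begin{pmatrix}\m A&-\frac{1-\xi}{\xi n}\m A\1_n\\[2pt]-\frac\xi2\1_n^\top&\frac{1-\xi}2\end{pmatrix},\qquad\hat{\bs b}=\bs0.
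\]
By~\eqref{small}, all columns have squared norm at most $3/2$. On the simplex, the last residual equals $(x_{n+1}-\xi)/2$. The point $\hat\x=((1-\xi)\1_n/n,\ \xi)$ has zero loss. Hence every minimizer has last entry $\xi$, and $\hat\x$ has the largest entropy among them.

The gradient vanishes at $\hat\x$, so the first iteration only removes the last entry and gives $(\1_n/n,0)$. On the face $x_{n+1}=0$, the new loss equals $f+\xi^2/8$ and has the same BPG steps as $f$. From there on, the proof of Theorem~\ref{thm:main} applies with $\alpha_0=1/2$.
\end{proof}

\section{Upper Bounds}

This section determines the complexity of recognizing that a support is final. After deleting the columns outside the support, we may assume that the current point is positive.

\begin{definition}\label{def:removal}
An instance of \textsc{Removal} consists of rational data $\m A$, $\bs b$, $\lambda>0$, $\alpha>0$ with $\alpha L<1$, and a positive rational point $\x^0\in S$. Let $\z^0=\x^0$, $\z^{k+1}=T_\alpha(\z^k)$ and $\omega=\inf_{k\ge1}\min_iz_i^k$. It is promised that $\omega\le\delta/2$ or $\omega\ge2\delta$, and the task is to decide which holds.
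\end{definition}

By (R1) and (R2), the sequence generated by Algorithm~\ref{alg} from $\x^0$ changes its support in the first case. In the second case,~\eqref{rate} holds with $M=0$.

We use the standard dual form of the BPG step. For $\w$ in the space of $\bs b$, let
\[
\Phi(\w)=\log\sum_ix_i^0e^{\langle\bs a_i,\w\rangle}-\langle\bs b,\w\rangle,\qquad
x_i(\w)=\frac{x_i^0e^{\langle\bs a_i,\w\rangle}}{\sum_jx_j^0e^{\langle\bs a_j,\w\rangle}}.
\]
Then $\nabla\Phi(\w)=\m A\x(\w)-\bs b$, so $f(\x(\w))=\frac12\|\nabla\Phi(\w)\|^2$, and
\begin{equation}\label{gd}
\z^k=\x(\w^k),\qquad\w^0=\bs0,\qquad\w^{k+1}=\w^k-\alpha\nabla\Phi(\w^k).
\end{equation}
The Hessian of $\Phi$ is the covariance matrix of the columns $\bs a_i$ under $\x(\w)$. Thus $\Phi$ is convex and $L$-smooth, the step in~\eqref{gd} is nonexpansive, and Pinsker's inequality gives
\begin{equation}\label{pinsker}
\|\x(\w)-\x(\w')\|_1^2\le\langle\nabla\Phi(\w)-\nabla\Phi(\w'),\w-\w'\rangle\le L\|\w-\w'\|^2.
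\end{equation}
Here the middle term is the sum of the two relative entropies between $\x(\w)$ and $\x(\w')$.

\subsection{Approximating the whole BPG trajectory}

We replace many explicit steps by a few long implicit steps. The comparison of the two schemes adapts the error analysis of gradient flows by Nochetto, Savar\'e and Verdi~\cite{NSV}.

\begin{theorem}\label{thm:fast}
Let $\m A,\bs b,\alpha,\x^0$ and $\z^k$ be as in Definition~\ref{def:removal}, without the promise. Given an integer $\bar k$ and a rational $\rho\in(0,1)$, one can split $\{1,\dots,\bar k\}$ into intervals and compute, for each interval, a vector within $\ell_1$ distance $\rho$ of all $\z^k$ with $k$ in that interval. The running time is polynomial in the input length, $\log\bar k$ and $1/\rho$.
\end{theorem}

\begin{proof}
Choose a polynomially bounded integer $D_0\ge\max\{1,-\log\min_ix_i^0\}$. Put $\epsilon=(\rho^2/(32D_0))^2$ and $k_0=\lceil1/\epsilon\rceil$. We compute the first $k_0$ iterates directly. Then we set $t_j=(1+\epsilon)^j\alpha k_0$ and
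\[
\bs u^0=\w^{k_0},\qquad\bs u^{j+1}=\bs u^j-\epsilon t_j\nabla\Phi(\bs u^{j+1}),
\]
until $t_j\ge\alpha\bar k$. This takes $O(\epsilon^{-1}\log\bar k)$ steps. We claim that
\begin{equation}\label{claim}
\|\x(\bs u^{j+1})-\z^k\|_1\le\rho/2\qquad\text{whenever }t_j\le\alpha k\le t_{j+1}.
\end{equation}

Let $\bar\x$ minimize $f$ over $S$, and let $f^*=f(\bar\x)$. The point $\x(\bs u^{j+1})$ minimizes $f+D(\cdot,\x(\bs u^j))/(\epsilon t_j)$ over $S$. Such a Bregman proximal step also satisfies~\eqref{three}, with $\epsilon t_j$ in place of $\alpha$~\cite{CT}. Along either scheme, therefore, both $f$ and $t(f-f^*)+D(\bar\x,\cdot)$ are nonincreasing, where $t$ is the sum of the step sizes so far. Together with the optimality condition at $\bar\x$, this shows that an iterate $\w$ at time $t$ satisfies
\begin{equation}\label{decay}
\tfrac12\|\nabla\Phi(\w)-(\m A\bar\x-\bs b)\|^2\le f(\x(\w))-f^*\le D_0/t.
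\end{equation}

For a step from $\w$ to $\w^+$, let $\bs g,\bs g^+$ be the gradients of $\Phi$ and $f,f^+$ the values of the loss. Put $\Gamma=\langle\bs g^+-\bs g,\w^+-\w\rangle$. An implicit step has
\[
\Gamma=\epsilon t_j\langle\bs g-\bs g^+,\bs g^+\rangle\le\epsilon t_j(f-f^+)\le\epsilon D_0.
\]
An explicit step has $\Gamma=\alpha(f-f^+)+\frac\alpha2\|\bs g-\bs g^+\|^2$, and $\|\bs g-\bs g^+\|^2\le L\Gamma$ by cocoercivity. For a step with index $k\ge k_0$, this gives $\Gamma\le2\alpha(f-f^+)\le2\epsilon D_0$.

Let $\bs U(t)$ and $\bs W(t)$ be the piecewise linear interpolants with $\bs U(t_j)=\bs u^j$ and $\bs W(\alpha k)=\w^k$. On each piece, the velocity is $-\nabla\Phi(\bs p)$ for one of its endpoints $\bs p$. Every point $\bs q$ of that piece satisfies $\Phi(\bs q)-\Phi(\bs p)-\langle\nabla\Phi(\bs p),\bs q-\bs p\rangle\le\Gamma$. By convexity,
\[
\Phi(\bs q')\ge\Phi(\bs q)+\langle\nabla\Phi(\bs p),\bs q'-\bs q\rangle-\Gamma\qquad\text{for all }\bs q'.
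\]
Apply this with $(\bs q,\bs q')=(\bs U,\bs W)$ and $(\bs W,\bs U)$, and add the two inequalities. We obtain $\frac{d}{dt}\frac12\|\bs U-\bs W\|^2\le3\epsilon D_0$ for almost every $t\ge t_0$. Hence $\|\bs U(t)-\bs W(t)\|^2\le6\epsilon D_0t$.

Now let $t=\alpha k\in[t_j,t_{j+1}]$, $\bs g=\nabla\Phi(\bs u^{j+1})$ and $\bs g'=\nabla\Phi(\w^k)$. We have $\bs u^{j+1}=\bs U(t)-s\bs g$ with $0\le s\le\epsilon t$. By~\eqref{decay}, $\|\bs g-\bs g'\|\le2\sqrt{2D_0/t}$ and $\langle\bs g'-\bs g,\bs g\rangle\le\frac12\|\bs g'\|^2-\frac12\|\bs g\|^2\le D_0/t$. So~\eqref{pinsker} gives
\[
\|\x(\bs u^{j+1})-\z^k\|_1^2\le\langle\bs g-\bs g',\bs U(t)-\bs W(t)\rangle+s\langle\bs g'-\bs g,\bs g\rangle\le7D_0\sqrt\epsilon+\epsilon D_0\le\rho^2/4.
\]
This proves~\eqref{claim}.

Each implicit step minimizes the strongly convex function $\Phi(\w)+\|\w-\bs u^j\|^2/(2\epsilon t_j)$, and its minimizer lies within $\epsilon t_j(\sqrt L+\|\bs b\|)$ of $\bs u^j$. The ellipsoid method~\cite{GLS} computes it to polynomially many bits within the stated time. Explicit and implicit steps are both nonexpansive, so the numerical errors only add up. By~\eqref{pinsker}, polynomially many bits keep their effect below $\rho/2$.
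\end{proof}

\subsection{Complexity of recognizing the final support}

\begin{theorem}\label{thm:complete}
The promise problem \textsc{Removal} is PSPACE-complete. It can be solved in time polynomial in the input length and $1/\delta$.
\end{theorem}

\begin{proof}
Hardness follows from Lemma~\ref{lem:real} with $\x^0=\1_n/n$ and $\alpha_0=1/2$, because $\lambda\ge2\delta$ and $\lambda/8\le\delta/2$.

For the upper bounds, we first find $\bar k=2^{\poly}$ such that
\begin{equation}\label{horizon}
\omega\le\delta/2\quad\Longrightarrow\quad z_i^k<\delta\ \text{ for some $i$ and some }1\le k\le\bar k.
\end{equation}
Let $\m P=\m I-\1_n\1_n^\top/n$, and let $\mathcal V$ be the range of $\m A\m P$, which is spanned by the differences $\bs a_i-\bs a_j$. If $\m A\m P=\m0$, the iterates are constant. Otherwise, let $\varsigma$ be the smallest positive singular value of $\m A\m P$. The data are rational, so $\varsigma\ge2^{-\poly}$ and $\delta\ge2^{-\poly}$. The range of $\nabla^2\Phi$ lies in $\mathcal V$, and for $\bs p\in\mathcal V$,
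\[
\bs p^\top\nabla^2\Phi(\w)\bs p=\min_{c\in\R}\sum_ix_i(\w)\big(\langle\bs a_i,\bs p\rangle-c\big)^2\ge\varsigma^2\|\bs p\|^2\min_ix_i(\w).
\]
Let $\bs g^k$ be the projection of $\nabla\Phi(\w^k)$ onto $\mathcal V$. Then $\bs g^{k+1}=(\m I-\alpha\m M_k)\bs g^k$, where $\m M_k$ is the average Hessian on the segment $[\w^k,\w^{k+1}]$. In particular, $\|\bs g^k\|$ is nonincreasing. Each $\log x_i(\w)$ is concave. So if all entries of $\z^k$ and $\z^{k+1}$ are at least $\delta/2$, the same holds along the segment, and
\[
\|\bs g^{k+1}\|\le e^{-q}\|\bs g^k\|,\qquad q=\alpha\delta\varsigma^2/2.
\]
The formula for $T_\alpha$ also gives $|\log z_i^{k+1}-\log z_i^k|\le2\alpha\sqrt L\,\|\bs g^k\|$. Choose $\bar k=2^{\poly}$ with
\[
2\alpha\sqrt L\,\|\bs g^0\|\sum_{k\ge\bar k}e^{-q(k-1)}<\log(3/2).
\]
If all entries of $\z^1,\dots,\z^{\bar k}$ are at least $\delta$, then by induction all later entries are at least $2\delta/3$. This proves~\eqref{horizon}.

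By~\eqref{horizon} and the promise, it suffices to approximate $\z^1,\dots,\z^{\bar k}$ within $\delta/4$. Theorem~\ref{thm:fast} does this in time polynomial in the input length and $1/\delta$. Alternatively, we can perform the $\bar k$ steps of~\eqref{gd} with rounding. The iterates have norm at most $2^{\poly}$, and the rounding errors only add up. By~\eqref{pinsker}, polynomially many bits suffice, so this computation uses polynomial space.
\end{proof}

\begin{remark}
Unless $\mathrm{NP}=\mathrm{PSPACE}$, there is no general system of short, efficiently verifiable certificates that the support is final, even when all entries stay a factor of two above the threshold. When $\alpha\lambda$ is at least inverse polynomial in the input length, Theorem~\ref{thm:complete} gives a polynomial-time test under the promise. This test concerns the next removal only, and it does not predict the final output.
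\end{remark}

\section{Conclusion}

We have shown that the finite identification of the support in the method of Pan and Yan cannot be turned into a general polynomial-time test, unless $\mathrm P=\mathrm{PSPACE}$. On noiseless least-squares instances with an exponentially small regularization parameter, it is PSPACE-hard to tell whether the method recovers a Dirac mass or returns a fully dense vector. With a factor-two margin, detecting a further removal is PSPACE-complete and takes time polynomial in the input length and $1/\delta$. We leave open the complexity of predicting the final support when $1/\delta$ is polynomially bounded, where errors may be amplified by successive removals.

\end{document}
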